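\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\title{Learning Circuits and Halfspaces\\ under Gaussian Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

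\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning constant-depth circuits and halfspaces when the input features are strongly correlated. Extending the Linial--Mansour--Nisan theorem beyond product distributions is a long-standing challenge, and its recent extensions to graphical models require weak dependence. We resolve the problem for Gaussian copulas, in which each feature is an unknown monotone function of one coordinate of a Gaussian vector with an unknown correlation matrix $\Sigma$. We give an algorithm that agnostically learns $\mathsf{AC}^0$ to inverse-polynomial error in quasipolynomial time. It needs the smallest eigenvalue of $\Sigma$ to be at least $1/\mathrm{polylog}(n)$, and needs no bound on the largest eigenvalue, no sparsity and no decay of correlations. The same algorithm agnostically learns halfspaces in time $n^{O(\log^4 n)}$ when the error and the smallest eigenvalue are constants. We also prove two negative results. First, a single OR gate can require degree $n^{\Omega(1)}$ to approximate under such a distribution, so the usual low-degree analysis cannot work. Our algorithm instead estimates $\Sigma$ from pairs of features, samples the hidden Gaussian vector from its posterior, and regresses on that sample. Second, statistical query algorithms for halfspaces need complexity $n^{\widetilde\Omega(\log n)}$ at constant error. Quasipolynomial time is therefore the right answer for them, whereas polynomial time suffices under product distributions.
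\end{abstract}

\section{Introduction}
Linial, Mansour and Nisan~\cite{LMN93} showed that constant-depth circuits can be learned in quasipolynomial time from uniformly random examples. Their method, regression on low-degree polynomials, also learns halfspaces with adversarial labels~\cite{KKMS08}, and it works under every product distribution~\cite{BOW10}. Features are rarely independent, however, and obtaining such guarantees under natural correlated distributions is a long-standing problem~\cite{KM15,CGMV26,FYYZ26}.

The strongest recent progress~\cite{CGMV26} covers distributions that satisfy a Poincar\'e inequality under all pinnings, such as high-temperature Ising models. With a constant of order one, this condition forces the covariance matrix of the features to have bounded operator norm. It therefore fails as soon as one hidden factor has a noticeable effect on many features. We consider the standard statistical model for data of that kind.

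\begin{definition}\label{def:copula}
Let $\Sigma\in\R^{n\times n}$ be a correlation matrix and let $T_1,\dots,T_n:\R\to[q]$ be non-decreasing. The \emph{Gaussian copula distribution} $\D(\Sigma,T)$ is the law of $x\in[q]^n$, where
\[
x_i=T_i(g_i),\qquad g\sim\N(0,\Sigma).
\]
For $\lambda\in(0,1]$, we call it \emph{$\lambda$-regular} if $\Sigma\succeq\lambda I$.
\end{definition}

Regularity says that each feature carries some noise of its own. Every product distribution on $[q]^n$ is $1$-regular. A probit factor model $x_i=\ind\{\ip{w_i,z}+\eta_i>b_i\}$, with $z,\eta$ independent standard Gaussian vectors and $\norm{w_i}_2\le K$, is $1/(1+K^2)$-regular, whatever the thresholds and the number of factors. We consider two classes of functions $f:[q]^n\to\{0,1\}$.

\begin{definition}
For $d,s\ge2$, the class $\cC(d,s)$ consists of depth-$d$ circuits with at most $s$ AND and OR gates of unbounded fan-in, whose inputs are arbitrary tests $\ind\{x_i\in A\}$, $A\subseteq[q]$. An \emph{additive threshold} is a function $\ind\{\sum_i\psi_i(x_i)>0\}$ with arbitrary $\psi_i:[q]\to\R$. The class $\cH(k)$ consists of all Boolean functions of $k$ additive thresholds. In particular, $\cH(1)$ contains all halfspaces.
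\end{definition}

The learner receives i.i.d.\ pairs $(x,y)$, where $x\sim\D(\Sigma,T)$ and the label $y\in\{0,1\}$ is arbitrary. It knows $\lambda$, but not $\Sigma$ or $T$, and it never sees $g$. It must output a classifier with error at most $\opt+\eps$, where $\opt$ is the smallest value of $\Pr[f(x)\ne y]$ in the class. Our results are as follows.

\begin{itemize}
\item We learn $\cC(d,s)$ in quasipolynomial time (Theorem~\ref{thm:main}a). For constant $d,\lambda$ and $s,q,1/\eps\le\poly(n)$, the time is $n^{O(\log^{4d+1}n)}$. To our knowledge, no quasipolynomial-time algorithm was known in this setting, even with noiseless labels and known $\Sigma$.
\item We learn $\cH(k)$ in time $n^{O(\log^4n)}$ for constant $k,\lambda,\eps$ and $q\le\poly(n)$ (Theorem~\ref{thm:main}b). For halfspaces and for circuits over comparisons, the features may also be real-valued with arbitrary marginals (Corollary~\ref{cor:real}).
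\item We show that these results cannot come from low-degree approximation in $x$. Under one $\frac12$-regular distribution, the OR function has no approximating polynomial of degree $n^{1/7}$ (Claim~\ref{claim:or}).
\item We prove a statistical query lower bound of $n^{\Omega(\log n/(\log\log n)^2)}$ for halfspaces at constant error, even when $\lambda=0.99$ and the distribution is known (Theorem~\ref{thm:lower}).
\end{itemize}

{\bf Notation.} We write $[q]=\{1,\dots,q\}$ and assume $n,q\ge2$. When $q=2$ we rename the symbols as bits. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $C,c$ denote positive absolute constants that may change between uses. We use the Hermite and Efron--Stein decompositions as in~\cite[Chapters 8 and 11]{OD14}. Running times count operations on real numbers, including drawing a standard Gaussian.

\section{Related Work}

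{\bf Product and Gaussian inputs.} The theorem of~\cite{LMN93} was extended to biased bits in~\cite{FJS91} and sharpened by Tal~\cite{Tal17}. Blais, O'Donnell and Wimmer~\cite{BOW10} treat all product spaces, and learn additive thresholds in polynomial time for constant $\eps$. We use their reduction from a product space to the uniform cube. Klivans, O'Donnell and Servedio~\cite{KOS08} learn noise-stable functions of an {\em observed} Gaussian vector. In our problem the Gaussian vector is hidden, and stability under correlated perturbations has to be proved.

{\bf Weakly dependent inputs.} Kanade and Mossel~\cite{KM15} asked whether uniform-distribution learning extends to rapidly mixing Markov random fields. Chandrasekaran, Gaitonde, Moitra and Vasilyan~\cite{CGMV26} first learned $\mathsf{AC}^0$ under strong spatial mixing and polynomial growth, using a sampler and its inverse in the analysis. Feng, Yang, Yu and Zhang~\cite{FYYZ26} handle models with local samplers. The current version of~\cite{CGMV26} covers nearly all Ising models known to mix rapidly, and learns halfspaces in time $n^{\widetilde O(1/\eps^2)}$ under bounded width and a pinned Poincar\'e inequality. The results of~\cite{CGMV26,FYYZ26} rest on low-degree approximations in $x$, which do not exist in our setting. Our family of distributions is not a generalization of theirs, and on product distributions our exponents are larger.

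{\bf Symmetric inputs.} Wimmer~\cite{Wim10} and Feldman and Kothari~\cite{FK15} give agnostic learners for permutation-invariant distributions, which can be strongly dependent. The latter paper also exhibits a symmetric distribution under which OR has no low-degree approximation, and Bun and Steinke~\cite{BS15} prove a related obstruction for heavy tails. Claim~\ref{claim:or} shows that this phenomenon occurs within regular copulas. We assume no symmetry.

{\bf Estimating latent Gaussian models.} Definition~\ref{def:copula} underlies polychoric correlation~\cite{Ols79} and latent Gaussian graphical models~\cite{LLW09,FLNZ17}. Our estimation step fits each coordinate first and each pairwise angle afterwards. This is the two-step estimator of~\cite{Ols79}. Its analysis in total variation follows the scheme used by Wu, Dimakis and Sanghavi~\cite{WDS19} for rectified Gaussians. These works estimate the input distribution and do not consider labels.

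\section{Limits of Low-Degree Approximation}
Let $\Sigma_\circ$ have all off-diagonal entries equal to $1/2$, so that $\Sigma_\circ\succeq I/2$. For $g\sim\N(0,\Sigma_\circ)$, the signs of two coordinates have covariance $\frac2\pi\arcsin\frac12=\frac13$. The sum of all signs thus has variance at least $n^2/3$, while its $n$ single-coordinate conditional variances add up to at most $n$. The Poincar\'e constant in~\cite{CGMV26} is therefore at most $3/n$. With other thresholds, low-degree approximation itself fails.

\begin{claim}\label{claim:or}
For all large $n$ there is a distribution $\D(\Sigma_\circ,T)$ on $\{0,1\}^n$ under which every polynomial $p$ of degree at most $n^{1/7}$ satisfies $\E|p(x)-\mathrm{OR}(x)|>1/3$.
\end{claim}

\begin{proof}
Let $x_i=\ind\{z+\eta_i>b\}$, where $z,\eta_1,\dots,\eta_n$ are independent standard Gaussians and $\Phi(-b)=1/n$. Given $z$, the bits are independent with mean $u(z)=\Phi(z-b)$. By Gaussian tail asymptotics, $u(z)=n^{-1+o(1)}$ for fixed $z$, and $u(z')/u(z)\to\infty$ for fixed $z'>z$. Since $u(0)=1/n$, the mean $\E[\mathrm{OR}(x)\mid z]$ tends to $0$ for $z<0$ and to $1$ for $z>0$.

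Suppose that $p$ has degree $m\le n^{1/7}$ and error at most $1/3$. Then $\E[p(x)\mid z]=P(u(z))$ for a univariate polynomial $P$ of degree at most $m$, and $\E|P(u(z))|\le2$. The density of $u(z)$ is $e^{b^2/2-bz}$, which is at least $e^{-b^2/2}\ge1/n$ when $z\le b$. Hence $\int_0^{1/2}|P|\le2n$. Applying Markov's polynomial inequality three times to the antiderivative of $P$ gives $|P''|\le C(m+1)^6n$ on $[0,1/2]$.

It follows that $P(u(z))=A+Bu(z)+o(1)$ uniformly over $z\le3$, where $A=P(0)$ and $B=P'(0)$. The average of $|P(u(z))|$ is $O(1)$ over $z\le1$ and over $z\in[2,3]$. So $|B|(u(2)-u(1))=O(1)$, and $|B|u(1)=o(1)$. Thus $P(u(z))=A+o(1)$ for $z\le1$. By Jensen's inequality, the error of $p$ is at least
\[
\tfrac12|A|+\big(\Phi(1)-\tfrac12\big)|1-A|-o(1)\ \ge\ 0.34-o(1),
\]
which is a contradiction for large $n$.
\end{proof}

\section{Algorithm}
We now present the learner. The lemmas of this section are proved in the appendix.

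\subsection{Intuition}
If $\Sigma\succeq2\sigma^2I$, a sample of $\D(\Sigma,T)$ can be generated as
\begin{equation}\label{eq:latent}
h=Wz,\qquad x_i=T_i(h_i+\sigma\eta_i),\qquad W=(\Sigma-\sigma^2I)^{1/2},
\end{equation}
where $z,\eta\sim\N(0,I_n)$ are independent. The matrix $W$ is invertible and its rows have norm at most $1$. Given $h$, the vector $x$ has a product distribution, which we call $\mu_h$.

Under each $\mu_h$ the target has a low-degree approximation, but the approximation depends on $h$. We show that this dependence can itself be taken to have low degree. The learner cannot recover $h$ from $x$, and it does not need to: a fresh draw from the posterior of $h$ given $x$ has the same joint law with $x$. Drawing from the posterior requires only $\Sigma$ and $T$, which can be estimated from one or two coordinates at a time.

For an integer $D$, put $J=nD$, and let $\bar h_i$ be the point of the grid $\Gamma=\{j/J:j\in\mathbb Z,\ |j|\le J^2\}$ nearest to $h_i$. Let $V_D$ be the space of polynomials of degree at most $D$ in the variables
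\[
h_i\quad\text{and}\quad\ind\{x_i=a,\ \bar h_i=v\}\qquad(i\in[n],\ a\in[q],\ v\in\Gamma).
\]
It is spanned by $M=(nqD)^{O(D)}$ monomials. It contains all polynomials of degree at most $D$ in $z$ and the indicators $\ind\{x_i=a\}$.

\begin{algorithm}[ht]
\caption{Learning under a Gaussian copula}\label{alg:main}
\KwIn{Labeled examples, $\lambda$, $\eps$, $\delta$, and a degree $D$.}
Set $\sigma^2=\lambda/4$, $\beta=\eps/(6n)$, $N=\lceil CM/\eps^2\rceil$ and $\zeta=\eps/N$\;
Estimate every $\Pr[x_i\le a]$ within $\beta$. For each $i$, choose a cut $a_i$ whose estimate lies in $[2\beta,1-2\beta]$. If there is none, overwrite $x_i$ from now on by a fresh uniform symbol, and set $a_i=\lfloor q/2\rfloor$\;
From new samples, compute $\widehat T$ and $\widehat\Sigma$ as in Lemma~\ref{lem:est}\;
Draw $N$ examples $(x,y)$. For each one, sample $h$ given $x$ as in Lemma~\ref{lem:est}\;
Find $\widehat p\in V_D$ minimizing $\sum|y-\widehat p(h,x)|$, and then $\tau\in[0,1]$ minimizing the empirical error of $\ind\{\widehat p>\tau\}$\;
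Form the classifier that samples $h$ given $x$ and outputs $\ind\{\widehat p(h,x)>\tau\}$. Draw its internal randomness once and fix it\;
Repeat Steps 4--6 $O(\eps^{-1}\log(1/\delta))$ times, and return the best classifier on a validation sample\;
\end{algorithm}

\subsection{Estimate $\Sigma$ and $T$}
The marginal law of $x_i$ determines $T_i$. The correlation $\Sigma_{ij}$ is then determined by one quadrant probability, through the following identity.

\begin{fact}[\cite{Pla54}]\label{fact:plackett}
Let $\Psi(b,b',\rho)=\Pr[g\le b,\ g'\le b']$, where $(g,g')$ is a pair of jointly Gaussian standard variables with correlation $\rho\in(-1,1)$. Then $\partial\Psi/\partial\rho$ equals the density of $(g,g')$ at $(b,b')$.
\end{fact}

Given $x$, the vector $g$ is a Gaussian restricted to a box, so it can be sampled efficiently.

\begin{fact}[\cite{AK91}]\label{fact:sample}
A density on $[0,1]^n$, given up to normalization, whose logarithm is concave and $\Lambda$-Lipschitz can be sampled within total variation (TV) distance $\zeta$ in time $\poly(n,\Lambda,1/\zeta)$.
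\end{fact}

\begin{lemma}\label{lem:est}
Let $\D(\Sigma,T)$ be $\lambda$-regular, and suppose that cuts $a_i$ with $\Pr[x_i\le a_i]\in[\beta,1-\beta]$ are given. For $\zeta,\delta\in(0,1/2)$, using $\poly(n,q,1/\zeta,\beta^{-1/\lambda})\log(1/\delta)$ samples and time, one can compute $\widehat\Sigma,\widehat T$ such that the following hold with probability $1-\delta$.
\begin{enumerate}
\item[(a)] $\D(\widehat\Sigma,\widehat T)$ is $\lambda/2$-regular and within TV distance $\zeta$ of $\D(\Sigma,T)$.
\item[(b)] There is a randomized map $x\mapsto h$, with the same time bound, such that for $x\sim\D(\widehat\Sigma,\widehat T)$ the pair $(h,x)$ is within TV distance $2\zeta$ of the model~\eqref{eq:latent} with parameters $\widehat\Sigma,\widehat T$ and $\sigma^2=\lambda/4$.
\end{enumerate}
\end{lemma}

\subsection{Approximate Circuits}
In this subsection and the next, $(h,x)$ follows~\eqref{eq:latent}. The only property of circuits that we use, besides closure under restrictions, is the following.

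\begin{fact}[\cite{Tal17}]\label{fact:tal}
Let $t=(C\log s)^{d-1}\ge1$. If $f:\{\pm1\}^n\to\{0,1\}$ has an AND/OR circuit of depth $d$ and size $s$ over literals, then for every $\ell\ge0$,
\[
\sum_{|S|\ge\ell}\widehat f(S)^2\le2\cdot2^{-\ell/t},\qquad\sum_{|S|=\ell}|\widehat f(S)|\le2t^\ell .
\]
\end{fact}

Bounds of the second kind are known to control the response of a circuit to small correlated biases~\cite{CHHL19,RT19}. We use them to bound the acceptance probability on a complex neighborhood of $\R^n$. The neighborhood is wide in the $\ell_\infty$ norm, so all coordinates may move together. This is why the largest eigenvalue of $\Sigma$ plays no role.

\begin{lemma}\label{lem:tube}
Let $f\in\cC(d,s)$ and $F(h)=\E_{x\sim\mu_h}f(x)$. Then $F$ extends to an entire function, and $|F(h+v)|\le11$ for all $h\in\R^n$ and all $v\in\mathbb C^n$ with $\norm v_\infty\le r:=\sigma/(64t\sqrt{\ln n})$.
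\end{lemma}

It follows that $F(Wz)$ has rapidly decaying Hermite coefficients. We apply this to each conditional expectation in the Efron--Stein expansion of $f$ under $\mu_h$.

\begin{lemma}\label{lem:circuit}
Let $\eps\in(0,1/2)$ and $D\ge C\sigma^{-2}t^4\log^5(nq/\eps)$. For every $f\in\cC(d,s)$ there is $p\in V_D$ with $\E|f(x)-p(h,x)|\le\eps$.
\end{lemma}

\subsection{Approximate Additive Thresholds}
Lemma~\ref{lem:tube} fails for halfspaces, since a common shift of order $n^{-1/2}$ can change a majority. We show instead that such changes are rare along a random path.

To compare different values of $h$ we use Wilson's multishift coupler~\cite{Wil00}. Let $\omega=(\varrho,O)$, where $\varrho$ is the norm of a standard Gaussian vector in $\R^3$ and $O$ is independent and uniform on $[0,1]$. Let $Q(b,\omega)$ be the point of $2\varrho(O+\mathbb Z)$ nearest to $b$. Then $Q(b,\omega)\sim\N(b,1)$ for every $b$ (see Appendix~\ref{app:stable}). With independent $\omega_1,\dots,\omega_n$, define
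\[
X(h,\omega)_i=T_i\big(\sigma Q(h_i/\sigma,\omega_i)\big),\qquad\text{so that }X(h,\omega)\sim\mu_h .
\]

\begin{lemma}\label{lem:stable}
Let $\kappa\in(0,1/4]$, let $h'$ be an independent copy of $h$, and put $h(\theta)=h\cos\theta+h'\sin\theta$. There is an angle $\theta_*$, depending only on $n,\sigma,\kappa$, with $c\sigma\kappa^4/\log^2(n/\kappa)\le\theta_*\le\kappa$, such that every additive threshold $f$ satisfies
\[
\Pr\big[f(X(h,\omega))\ne f(X(h(\theta_*),\omega))\big]\le C\kappa .
\]
\end{lemma}

The proof finds a scale at which the sum $\sum_i\psi_i(x_i)$ is anti-concentrated, and at which it also follows a polynomial in $\theta$ of degree $O(\log n)$. We then count sign changes along the path, as Kane~\cite{Kan11} does for polynomial threshold functions. Stability in $h$, together with the known stability under product distributions, gives the next lemma.

\begin{lemma}\label{lem:half}
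Let $\eps\in(0,1/2)$ and $D\ge C\sigma^{-2}k^8\eps^{-16}\log^4(nk/\eps)$. For every $f\in\cH(k)$ there is $p\in V_D$ with $\E|f(x)-p(h,x)|\le\eps$.
\end{lemma}

\subsection{Learn the Classifier}

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1/2)$, and let $x$ follow an unknown $\lambda$-regular Gaussian copula distribution on $[q]^n$. Algorithm~\ref{alg:main}, run with accuracy $c\eps$, returns a classifier of error at most $\opt+\eps$ with probability at least $1-\delta$. It uses $(nqD)^{O(D)}\,\mathrm{polylog}(1/\delta)$ samples and time, where
\begin{enumerate}
\item[(a)] $D=O\big(\lambda^{-1}(C\log s)^{4d-4}\log^5(nq/\eps)\big)$ for the class $\cC(d,s)$;
\item[(b)] $D=O\big(\lambda^{-1}k^8\eps^{-16}\log^4(nk/\eps)\big)$ for the class $\cH(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that running with accuracy $\eps$ gives error $\opt+O(\eps)$ with probability $1-O(\delta)$. Rescaling then proves the theorem. Condition on the success of the estimates in Steps 2 and 3.

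If coordinate $i$ is overwritten, then each $\Pr[x_i\le a]$ is within $3\beta$ of $0$ or $1$. So the original $x_i$ equals its median with probability at least $1-6\beta$. Take an optimal function and fix all such coordinates at their medians. The result $f$ lies in the same class, ignores the overwritten coordinates, and has error at most $\opt+\eps$. The new input distribution is still $\lambda$-regular, because its correlation matrix is the direct sum of a principal submatrix of $\Sigma$ and an identity matrix. All cuts have probability in $[\beta,1-\beta]$, so Lemma~\ref{lem:est} applies.

Define an {\em ideal} law of $(h,x,y)$ by drawing $(h,x)$ from~\eqref{eq:latent} with parameters $\widehat\Sigma,\widehat T$, and drawing $y$ from its true conditional law given $x$ (arbitrarily, if $x$ has true probability zero). By Lemma~\ref{lem:est}, each triple in Step 4 is within TV distance $3\zeta$ of the ideal law. Replacing all $N$ training triples and one test triple by ideal ones changes the expected error by at most $3(N+1)\zeta\le6\eps$.

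For ideal triples we use the argument of~\cite{KKMS08}. Since $\widehat\Sigma\succeq2\sigma^2I$, Lemma~\ref{lem:circuit} or Lemma~\ref{lem:half} gives $p\in V_D$ with $\E|y-p|\le\opt+2\eps+\zeta$. For uniform $\tau\in[0,1]$ we have $\Pr_\tau[\ind\{\widehat p>\tau\}\ne y]\le|y-\widehat p|$. So the empirical error in Step 5 is at most the empirical mean of $|y-\widehat p|$, and hence at most that of $|y-p|$. Thresholds of functions in $V_D$ have VC dimension at most $M$, so the expected gap between true and empirical error is $O(\sqrt{M/N})\le\eps$.

The classifier in Step 6 therefore has expected error $\opt+O(\eps)$, where the expectation includes its internal randomness. By Markov's inequality, its error exceeds this bound by at most $\eps$ with probability at least $\eps/2$. So one of the repetitions succeeds with probability $1-\delta$, and $O(\eps^{-2}\log(1/(\eps\delta)))$ validation examples suffice to select a classifier within $\eps$ of it.

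Step 5 is a linear program of size $\poly(M,N)$. In both cases $1/\eps$ and $\beta^{-1/\lambda}$ are at most $e^{O(D)}$, so all steps fit within the stated bound.
\end{proof}

Binning extends the theorem to real-valued features. This includes nonparanormal data~\cite{LLW09}, rectified Gaussians, and tables with both discrete and continuous columns. No moment assumption is needed.

\begin{corollary}\label{cor:real}
Let $x_i=T_i(g_i)$, where $g\sim\N(0,\Sigma)$, $\Sigma\succeq\lambda I$ is a correlation matrix, and the $T_i:\R\to\R$ are arbitrary non-decreasing functions. Theorem~\ref{thm:main}(a) holds with $q=\poly(ns/\eps)$ for circuits of depth $d$ with at most $s$ gates and at most $s$ input tests, each comparing a feature with a constant. Theorem~\ref{thm:main}(b) holds with $q=\poly(nk/(\lambda\eps))$ for functions of $k$ halfspaces.
\end{corollary}

\section{Lower Bounds}
For circuits, quasipolynomial time is already necessary under the uniform distribution, assuming that factoring is sufficiently hard~\cite{Kha93}. Halfspaces are different. For constant $\eps$ they can be learned in polynomial time under product distributions~\cite{BOW10} and under high-temperature Ising models~\cite{CGMV26}. We show that this does not extend to copulas.

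A statistical query (SQ) algorithm~\cite{Kea98} accesses the data by choosing functions $\phi(x,y)\in[-1,1]$ and receiving $\E\phi(x,y)$ up to an additive tolerance $\tau$.

\begin{theorem}\label{thm:lower}
For every large $n$ there is a $0.99$-regular Gaussian copula distribution $\D$ on $\{0,1\}^n$ with the following property. Suppose that an SQ algorithm knows $\D$, makes at most $K$ queries of tolerance $\tau$, and outputs a classifier of error at most $0.49$ with probability $2/3$ whenever $x\sim\D$ and some halfspace has error at most $0.01$. Then
\[
K/\tau^2\ \ge\ n^{\,c\log n/(\log\log n)^2}.
\]
\end{theorem}

The construction makes linear functions of $x$ simulate polynomials of degree about $\log n/\log\log n$ in the hidden factors. Such polynomials track periodic functions of a hidden direction, which are hard for SQ algorithms~\cite{SVWX17}. Tiegel~\cite{Tie23} passes from periodic labels to halfspaces through explicit monomial features, in the distribution-free setting. Here the monomials have to be built from noisy threshold bits.

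Theorem~\ref{thm:lower} also shows that the logarithmic factors in Theorem~\ref{thm:main}(b) are not caused by having to estimate $\Sigma$, since the lower bound holds for a known distribution.

\section{Open Problems}

\subsection{Nearly Singular Correlations}
Our running time is exponential in $\widetilde O(1/\lambda)$, so it is quasipolynomial only for $\lambda\ge1/\mathrm{polylog}(n)$. We do not know whether this dependence is necessary. At $\lambda=0$ the problem becomes that of learning circuits over arbitrary observed halfspaces of a Gaussian vector.

\subsection{The Exponent for Halfspaces}
For constant $\eps$ and $\lambda$, our bounds are $n^{\widetilde\Omega(\log n)}$ and $n^{O(\log^4n)}$. We have not optimized the upper bound, and the correct power of $\log n$ remains open.

\section{Conclusion}
Constant-depth circuits and halfspaces can be agnostically learned in quasipolynomial time under every regular Gaussian copula, although the features may be strongly correlated and low-degree approximations may not exist. The learner fits the input distribution from unlabeled data and then regresses on a posterior sample of the hidden variables. For halfspaces, the loss from polynomial to quasipolynomial time is unavoidable in the SQ model.

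\begin{thebibliography}{CGMV26}\small
\bibitem[AK91]{AK91} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. {\em STOC}, 1991.
\bibitem[BFJ+94]{BFJ94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. {\em STOC}, 1994.
\bibitem[BOW10]{BOW10} E.~Blais, R.~O'Donnell and K.~Wimmer. Polynomial regression under arbitrary product distributions. {\em Machine Learning}, 2010.
\bibitem[BS15]{BS15} M.~Bun and T.~Steinke. Weighted polynomial approximations: limits for learning and pseudorandomness. {\em RANDOM}, 2015.
\bibitem[CGMV26]{CGMV26} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
\bibitem[CHHL19]{CHHL19} E.~Chattopadhyay, P.~Hatami, K.~Hosseini and S.~Lovett. Pseudorandom generators from polarizing random walks. {\em Theory of Computing}, 2019.
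\bibitem[Ess68]{Ess68} C.-G.~Esseen. On the concentration function of a sum of independent random variables. {\em Z.~Wahrscheinlichkeitstheorie verw.\ Gebiete}, 1968.
\bibitem[FJS91]{FJS91} M.~Furst, J.~Jackson and S.~Smith. Improved learning of $\mathsf{AC}^0$ functions. {\em COLT}, 1991.
\bibitem[FK15]{FK15} V.~Feldman and P.~Kothari. Agnostic learning of disjunctions on symmetric distributions. {\em JMLR}, 2015.
\bibitem[FLNZ17]{FLNZ17} J.~Fan, H.~Liu, Y.~Ning and H.~Zou. High dimensional semiparametric latent graphical model for mixed data. {\em JRSS B}, 2017.
\bibitem[FYYZ26]{FYYZ26} W.~Feng, X.~Yang, Y.~Yu and Y.~Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.
\bibitem[Kan11]{Kan11} D.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. {\em Computational Complexity}, 2011.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. {\em JACM}, 1998.
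\bibitem[Kha93]{Kha93} M.~Kharitonov. Cryptographic hardness of distribution-specific learning. {\em STOC}, 1993.
\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour and R.~Servedio. Agnostically learning halfspaces. {\em SIAM J.~Computing}, 2008.
\bibitem[KM15]{KM15} V.~Kanade and E.~Mossel. MCMC learning. {\em COLT}, 2015.
\bibitem[KOS08]{KOS08} A.~Klivans, R.~O'Donnell and R.~Servedio. Learning geometric concepts via Gaussian surface area. {\em FOCS}, 2008.
\bibitem[LLW09]{LLW09} H.~Liu, J.~Lafferty and L.~Wasserman. The nonparanormal: semiparametric estimation of high dimensional undirected graphs. {\em JMLR}, 2009.
\bibitem[LMN93]{LMN93} N.~Linial, Y.~Mansour and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. {\em JACM}, 1993.
\bibitem[O'D14]{OD14} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Ols79]{Ols79} U.~Olsson. Maximum likelihood estimation of the polychoric correlation coefficient. {\em Psychometrika}, 1979.
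\bibitem[Pla54]{Pla54} R.~Plackett. A reduction formula for normal multivariate integrals. {\em Biometrika}, 1954.
\bibitem[RT19]{RT19} R.~Raz and A.~Tal. Oracle separation of BQP and PH. {\em STOC}, 2019.
\bibitem[SVWX17]{SVWX17} L.~Song, S.~Vempala, J.~Wilmes and B.~Xie. On the complexity of learning neural networks. {\em NeurIPS}, 2017.
\bibitem[Tal17]{Tal17} A.~Tal. Tight bounds on the Fourier spectrum of $\mathsf{AC}^0$. {\em CCC}, 2017.
\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. {\em COLT}, 2023.
\bibitem[WDS19]{WDS19} S.~Wu, A.~Dimakis and S.~Sanghavi. Learning distributions generated by one-layer ReLU networks. {\em NeurIPS}, 2019.
\bibitem[Wil00]{Wil00} D.~Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). {\em Monte Carlo Methods}, Fields Institute Communications, 2000.
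\bibitem[Wim10]{Wim10} K.~Wimmer. Agnostically learning under permutation invariant distributions. {\em FOCS}, 2010.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:est}}
Let $\gamma=c\zeta\lambda\beta^{2/\lambda}/(nq)$. By Hoeffding's inequality, $O(\gamma^{-2}\log(nq/\delta))$ samples estimate all the probabilities $F_i(a)=\Pr[x_i\le a]$ and $p_{ij}=\Pr[x_i\le a_i,\ x_j\le a_j]$ within $\gamma$, with probability $1-\delta$. We work on this event.

{\bf Single coordinates.} Mix the empirical law of $x_i$ with the uniform law on $[q]$, giving the latter weight $\gamma$. Let $\widehat F_i$ be the resulting distribution function. Then $|\widehat F_i-F_i|\le2\gamma$, and each symbol has mass at least $\gamma/q$. Set $\widehat T_i(u)=\min\{a:\Phi(u)\le\widehat F_i(a)\}$. The same formula with $F_i$ gives $T_i$ almost everywhere. Hence $\Pr[\widehat T_i(g_i)\ne T_i(g_i)]\le2q\gamma$.

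{\bf Pairs.} Let $b_i=\Phi^{-1}(F_i(a_i))$ and $\widehat b_i=\Phi^{-1}(\widehat F_i(a_i))$. Then $p_{ij}=\Psi(b_i,b_j,\Sigma_{ij})$, and regularity gives $|\Sigma_{ij}|\le1-\lambda$ for $i\neq j$. Set $\widehat\Sigma_{ii}=1$. Choose $\widehat\Sigma_{ij}=\widehat\Sigma_{ji}$ to minimize $|\Psi(\widehat b_i,\widehat b_j,\rho)-\widehat p_{ij}|$ over $|\rho|\le1-\lambda$, up to an additive $\gamma$. This is a one-dimensional monotone search.

Replacing $\widehat b_i,\widehat b_j$ by $b_i,b_j$ changes $\Psi$ by at most $4\gamma$. So the objective is at most $5\gamma$ at $\Sigma_{ij}$ and at most $6\gamma$ at $\widehat\Sigma_{ij}$, and
\[
|\Psi(b_i,b_j,\widehat\Sigma_{ij})-\Psi(b_i,b_j,\Sigma_{ij})|\le11\gamma .
\]
We have $e^{-b_i^2/2}\ge\Phi(-|b_i|)\ge\beta$. For $|\rho|\le1-\lambda$, Fact~\ref{fact:plackett} therefore gives
\[
\frac{\partial\Psi}{\partial\rho}(b_i,b_j,\rho)\ge\frac1{2\pi}e^{-(b_i^2+b_j^2)/(2\lambda)}\ge\frac{\beta^{2/\lambda}}{2\pi}.
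\]
Thus $\norm{\widehat\Sigma-\Sigma}_F\le70n\gamma\beta^{-2/\lambda}\le\lambda\zeta/2$, and in particular $\widehat\Sigma\succeq(\lambda/2)I$.

The eigenvalues $1+\nu_i$ of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ satisfy $\sum_i\nu_i^2\le\zeta^2/4$. The KL divergence between the two Gaussians is $\frac12\sum_i(\nu_i-\ln(1+\nu_i))\le\zeta^2/8$, so their TV distance is at most $\zeta/4$ by Pinsker's inequality. The copula distributions are then within $\zeta/4+2nq\gamma\le\zeta$. This proves (a).

{\bf Sampling.} In the estimated model, $g=h+\sigma\eta$ given $x$ is $\N(0,\widehat\Sigma)$ restricted to a box. Let $B=1+\sqrt{2\ln(2nq/\gamma)}$. All finite endpoints of the box lie in $[1-B,B-1]$, so its intersection with $[-B,B]^n$ has nonempty interior. Restricting to this intersection costs $\Pr[\norm g_\infty>B]\le\zeta$ in TV distance, on average over $x$. After rescaling to the unit cube, the log-density is concave and $O(B^2\sqrt n/\lambda)$-Lipschitz. Fact~\ref{fact:sample} samples it within a further $\zeta$. Finally, $h$ given $g$ has law $\N(Ag,\sigma^2A)$ with $A=I-\sigma^2\widehat\Sigma^{-1}$. This proves (b). \qed

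\section{Proof of Lemma~\ref{lem:tube}}
The function $F$ is a polynomial in finitely many terms $\Phi((b-h_i)/\sigma)$, so it is entire. Fix $h$ and $v$, put $u_i=v_i/\sigma$, and regard $f$ as a function of $\eta$ through~\eqref{eq:latent}. Then
\begin{equation}\label{eq:tilt}
F(h+v)=\E\Big[f(\eta)\prod_iL_i(\eta_i)\Big],\qquad L_i(y)=e^{u_iy-u_i^2/2}.
\end{equation}
For real $v$ this is a change of measure, and both sides are entire in $v$.

{\bf Small perturbations.} Suppose that $a_i:\R\to\mathbb C$ satisfy $\E a_i(\eta_i)=0$ and $|a_i|\le1/(4t)$. We claim that
\begin{equation}\label{eq:small}
\Big|\E\Big[f(\eta)\prod_i(1+a_i(\eta_i))\Big]\Big|\le4 .
\end{equation}
Draw independent copies $\eta^+,\eta^-$ of $\eta$ and a uniform $\xi\in\{\pm1\}^n$. Let $f_0(\xi)=f(\eta_1^{\xi_1},\dots,\eta_n^{\xi_n})$. For fixed $\eta^\pm$, every input test is a constant or a literal in $\xi$, so Fact~\ref{fact:tal} applies to $f_0$.

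Put $w_i=a_i(\eta_i^+)-a_i(\eta_i^-)$, so that $\xi_iw_i=a_i(\eta_i^{\xi_i})-a_i(\eta_i^{-\xi_i})$. The unselected values $\eta_i^{-\xi_i}$ are independent of each other and of the selected ones, and $a_i$ has mean zero. Hence the expectation in~\eqref{eq:small} equals
\[
\E\Big[f_0(\xi)\prod_i(1+\xi_iw_i)\Big]=\E_{\eta^\pm}\sum_S\widehat{f_0}(S)\prod_{i\in S}w_i .
\]
Its modulus is at most $\sum_{\ell\ge0}2t^\ell(2t)^{-\ell}=4$, which proves~\eqref{eq:small}.

{\bf Gaussian tails.} Let $R=2\sqrt{\ln n}\ge1$, so that $|u_i|\le1/(32tR)$. Since $\E L_i=1$, we can write $L_i=1+a_i+e_i$, where $a_i$ and $e_i$ are the centered versions of $(L_i-1)\ind\{|y|\le R\}$ and $(L_i-1)\ind\{|y|>R\}$. For $|y|\le R$ we have $|L_i(y)-1|\le4|u_i|R$, so $|a_i|\le8|u_i|R\le1/(4t)$. Also $\E|L_i-1|^2=e^{|u_i|^2}-1\le2|u_i|^2$, so Cauchy--Schwarz gives $\E|e_i|\le4|u_i|e^{-R^2/4}\le1/n$.

Expand the product in~\eqref{eq:tilt} as $\sum_S\prod_{i\in S}e_i\prod_{i\notin S}(1+a_i)$. In the term for $S$, fix $\eta_S$ and apply~\eqref{eq:small} to the restricted circuit. This gives
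\[
|F(h+v)|\le4\sum_S\prod_{i\in S}\E|e_i|\le4(1+1/n)^n\le11 .\tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:circuit}}

{\bf Approximating an acceptance probability.} Let $F$ and $r$ be as in Lemma~\ref{lem:tube}, let $G(z)=F(Wz)$, and let $\gamma\in(0,1/2)$. We first show that $G$ is within $L^2$ distance $\gamma$ of a polynomial of degree $O(r^{-2}\log^2(n/\gamma))$.

Fix $z$, and let $A=\nabla^mG(z)$ be the tensor of $m$-th derivatives. Let $\xi\in\mathbb C^n$ be a standard complex Gaussian vector, with $\E|\xi_j|^2=1$. The monomials $\xi^\alpha$ are orthogonal with squared norms $\alpha!$, so $\E|\ip{A,\xi^{\otimes m}}|^2=m!\norm A_F^2$. Cauchy's estimate for $w\mapsto F(Wz+wW\xi)$ gives
\[
|\ip{A,\xi^{\otimes m}}|\le11\,m!\,(\norm{W\xi}_\infty/r)^m .
\]
The rows of $W$ have norm at most $1$, so $\E\norm{W\xi}_\infty^{2m}\le n\,m!$. Therefore $\norm A_F^2\le121\,n\,(m!)^2r^{-2m}$.

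Let $G_j$ be the degree-$j$ Hermite component of $G$. Then
\[
\E\norm{\nabla^mG}_F^2=\sum_jj(j-1)\cdots(j-m+1)\norm{G_j}_2^2 .
\]
Put $D_1=\lceil6m^2/r^2\rceil\ge2m$. For $j>D_1$ the coefficient is at least $(D_1/2)^m$, so
\[
\sum_{j>D_1}\norm{G_j}_2^2\le121\,n\Big(\frac{2m^2}{r^2D_1}\Big)^m\le121\,n\,e^{-m}.
\]
The choice $m=\lceil\ln(121n/\gamma^2)\rceil$ gives the required approximation.

{\bf Truncating under $\mu_h$.} For $U\subseteq[n]$ and $a\in[q]^U$, let $F_{U,a}(h)$ be the acceptance probability under $\mu_h$ of $f$ with $x_U$ fixed to $a$. The Efron--Stein components of $f$ under $\mu_h$ are
\begin{equation}\label{eq:es}
f_h^{=S}(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\sum_{a\in[q]^U}\ind\{x_U=a\}F_{U,a}(h).
\end{equation}
Let $f_0$ be the random Boolean function from the previous proof. Two $\rho$-correlated sign vectors select the same value in a coordinate with probability $(1+\rho)/2$, and independent values otherwise. Hence, as in~\cite{BOW10},
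\[
\E\sum_U\rho^{|U|}\widehat{f_0}(U)^2=\sum_S\Big(\frac{1+\rho}2\Big)^{|S|}\norm{f_h^{=S}}_{L^2(\mu_h)}^2 .
\]
Add the coefficients of $\rho^j$ for $j\ge\ell$ on both sides. A $\mathrm{Binomial}(|S|,1/2)$ variable is at least $\ell$ with probability at least $1/2$ when $|S|\ge2\ell$. So Fact~\ref{fact:tal} gives
\[
\sum_{|S|\ge2\ell}\norm{f_h^{=S}}_{L^2(\mu_h)}^2\le4\cdot2^{-\ell/t}\le\eps^2/4\qquad\text{for }\ell=\lceil t\log_2(16/\eps^2)\rceil .
\]

{\bf Combining the two steps.} The function $\sum_{|S|<2\ell}f_h^{=S}(x)$ is thus within $\eps/2$ of $f$ in $L^1$. By~\eqref{eq:es}, it is a signed sum of at most $(3nq)^{2\ell}$ terms $\ind\{x_U=a\}F_{U,a}(h)$. Each restricted circuit lies in $\cC(d,s)$. Replace each $F_{U,a}$ by its polynomial approximation with $\gamma=(\eps/2)(3nq)^{-2\ell}$. This adds at most $\eps/2$ to the error. The resulting polynomial has degree
\[
2\ell+O\big(r^{-2}\ell^2\log^2(nq)\big)=O\big(\sigma^{-2}t^4\log^5(nq/\eps)\big).\tag*{\qed}
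\]

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
For $a>0$ put $u_a(y)=\min(1,y^2/a^2)$, and put $u_0(y)=\ind\{y\ne0\}$. We use Esseen's concentration inequality.

\begin{fact}[\cite{Ess68}]\label{fact:esseen}
Let $Y_1,\dots,Y_n$ be independent real random variables, with independent copies $Y_i'$. The probability that $\sum_iY_i$ lies in a given interval of length $a>0$ is at most $C\big(\sum_i\E u_a(Y_i-Y_i')\big)^{-1/2}$.
\end{fact}

{\bf The coupler.} Write $Q(b)=Q(b,\omega)$. Given $\varrho$, the variable $y=Q(b)-b$ is uniform on $[-\varrho,\varrho]$. The joint density of $(\varrho,y)$ is therefore proportional to $\varrho e^{-\varrho^2/2}\ind\{\varrho>|y|\}$. Hence $y\sim\N(0,1)$, and $\Pr[\varrho>w\mid y]=e^{-(w^2-y^2)/2}$ for $w\ge|y|$.

Let $R\ge1$ and $|b-b'|\le\tau\le1/R$. If $\varrho>|y|+\tau$ then $Q(b')=Q(b)$, so
\begin{equation}\label{eq:jump}
\Pr[Q(b')\ne Q(b)\mid y]\le\tau(|y|+1).
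\end{equation}
For every measurable $u:\R\to[0,1]$, it follows that
\begin{equation}\label{eq:relative}
\E\Big[\ind\{Q(b')\ne Q(b)\}\big(u(Q(b))+u(Q(b'))\big)\Big]\le11\tau R\big(\E u(Q(b))+e^{-R^2/4}\big).
\end{equation}
Indeed, by~\eqref{eq:jump} the term with $u(Q(b))$ is at most $2\tau R\,\E[u(b+y)\ind\{|y|\le R\}]+3\tau e^{-R^2/4}$. The other term has the same bound with $b'$ in place of $b$. Finally, $\varphi(y)\le e^{3/2}\varphi(y+b'-b)$ for $|y|\le R$, so $\E[u(b'+y)\ind\{|y|\le R\}]\le e^{3/2}\,\E u(Q(b))$.

{\bf Parameters.} Set
\[
R=2\sqrt{\ln(n/\kappa)},\quad\tau=\frac{\kappa^3}{22R},\quad\theta_0=\frac{\tau\sigma}R,\quad D_0=\lceil\log_2(3n)\rceil,\quad m=\lceil D_0/\kappa\rceil,\quad\theta_*=\frac{\theta_0}m .
\]
This $\theta_*$ satisfies the stated bounds. Consider the $m$ steps between consecutive angles $j\theta_*$, $0\le j\le m$. By rotation invariance, $f(X(h(\theta),\omega))$ changes at each step with the same probability. It thus suffices to bound the expected number of changes by $C\kappa m$.

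With probability at least $1-\kappa$ we have $h_i^2+h_i'^2\le R^2$ for all $i$. Fix such $h,h'$; the remaining randomness is $\omega$. Then $|h_i(\theta)-h_i(0)|/\sigma\le\tau$ for $\theta\in[0,\theta_0]$. Put
\[
Y_i(\theta)=\psi_i\big(X(h(\theta),\omega)_i\big),\qquad S(\theta)=\sum_iY_i(\theta).
\]
The processes $Y_i$ are independent. Let $m_i$ be a median of $Y_i(0)$.

{\bf Choosing a scale.} Let $V(a)=\sum_i\E u_a(Y_i(0)-m_i)$. This function is continuous on $[0,\infty)$ and tends to $0$ at infinity. If $V(0)\le\kappa^{-2}$, take $a=0$. Otherwise choose $a>0$ with $V(a)=\kappa^{-2}$. For $\theta\in[0,\theta_0]$ define
\[
e_i(\theta)=\E\Big[\ind\{Y_i(\theta)\ne Y_i(0)\}\big(u_a(Y_i(0)-m_i)+u_a(Y_i(\theta)-m_i)\big)\Big].
\]
By~\eqref{eq:relative},
\begin{equation}\label{eq:activity}
\sum_ie_i(\theta)\le11\tau R(\kappa^{-2}+1)\le\kappa .
\end{equation}
If $a=0$, then $\Pr[Y_i(\theta)\ne Y_i(0)]\le e_i(\theta)$. Each step then changes $f$ with probability at most $2\kappa$, as required. From now on assume $a>0$.

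{\bf The sum is rarely near zero.} Let $Y_i'$ be an independent copy of the process $Y_i$. Since $m_i$ is a median, $\E u_a(Y_i(0)-Y_i'(0))\ge\frac12\E u_a(Y_i(0)-m_i)$. The function $\sqrt{u_a}$ is subadditive. Hence $\E u_a(Y_i(\theta)-Y_i(0))\le2e_i(\theta)$, and
\[
\frac1{2\kappa^2}\le\sum_i\E u_a(Y_i(0)-Y_i'(0))\le3\sum_i\E u_a(Y_i(\theta)-Y_i'(\theta))+12\kappa .
\]
As $\kappa\le1/4$, the last sum is at least $\kappa^{-2}/12$. Fact~\ref{fact:esseen} gives
\begin{equation}\label{eq:anti}
\Pr[|S(\theta)|\le2a]\le C\kappa .
\end{equation}

{\bf The sum follows a polynomial.} Let $Z_i(\theta)$ be $Y_i(\theta)-m_i$ clipped to $[-a,a]$. The increments $Y_i(\theta)-Y_i(0)$ and $Z_i(\theta)-Z_i(0)$ differ with probability at most $e_i(\theta)$. Also $\E(Z_i(\theta)-Z_i(0))^2\le2a^2e_i(\theta)$. Put $A(\theta)=\sum_i\E[Z_i(\theta)-Z_i(0)]$. By~\eqref{eq:activity} and Chebyshev's inequality,
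\begin{equation}\label{eq:track}
\Pr[|S(\theta)-S(0)-A(\theta)|>a]\le3\kappa .
\end{equation}

Each $\E Z_i(\theta)$ has the form $\int\phi_i(y)\varphi(y-h_i(\theta)/\sigma)\,dy$ with $|\phi_i|\le a$. It is therefore entire in $\theta$, with modulus at most $a\exp\big((\mathrm{Im}\,h_i(\theta))^2/(2\sigma^2)\big)$. On the complex disc $|\theta|\le\sigma/R$ we have $|\mathrm{Im}\,h_i(\theta)|\le R\sinh(\sigma/R)\le1.2\sigma$, so the modulus is at most $3a$. Since $\theta_0$ is at most half the radius of this disc, the Taylor polynomial of degree $D_0$ has error at most $3a2^{-D_0}\le a/n$ on $[0,\theta_0]$. Summing over $i$ gives a real polynomial $P$ of degree at most $D_0$ with $|A-P|\le a$ on $[0,\theta_0]$.

{\bf Counting changes.} Call an angle $j\theta_*$ bad if the event in~\eqref{eq:anti} or in~\eqref{eq:track} occurs there. At any other such angle $\theta$,
\[
|S(\theta)-S(0)-P(\theta)|\le2a<|S(\theta)|,
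\]
so $S(0)+P(\theta)$ is nonzero and has the sign of $S(\theta)$. If $f$ changes during a step with no bad endpoint, the nonzero polynomial $S(0)+P$ has a root inside that step. There are at most $D_0$ such steps. The expected number of changes is therefore at most $D_0+C\kappa m\le C'\kappa m$. \qed

\section{Proof of Lemma~\ref{lem:half}}
We use the following extension of Peres's noise sensitivity theorem.

\begin{fact}[\cite{BOW10}]\label{fact:bow}
Under any product distribution, resampling each coordinate independently with probability $\nu$ changes the value of an additive threshold with probability at most $C\sqrt\nu$.
\end{fact}

Let $\kappa=c\eps^2/k$, let $\theta_*$ be given by Lemma~\ref{lem:stable}, and let $\rho=\cos\theta_*$. The assumption on $D$ ensures that $D\ge4/\theta_*^2$, so $\rho^D\le1/2$.

{\bf Noise stability.} Perturb $(z,\omega)$ by replacing $z$ with $z\cos\theta_*+z'\sin\theta_*$ for an independent copy $z'$, and then resampling each $\omega_i$ with probability $1-\rho\le\kappa^2$. Apply Lemma~\ref{lem:stable} to the first move and Fact~\ref{fact:bow} to the second, for each of the $k$ thresholds. The value $f(X(h,\omega))$ changes with probability at most $Ck\kappa$.

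Let $\bar x=X(\bar h,\omega)$ and $\bar f(z,\omega)=f(\bar x)$. If $\norm h_\infty\le J$ then $\norm{h-\bar h}_\infty\le1/J$. By~\eqref{eq:jump},
\[
\Pr[\bar x\ne X(h,\omega)]\le\frac{2n}{\sigma J}+2ne^{-J^2/2}\le\kappa .
\]
So the perturbation also changes $\bar f$ with probability at most $Ck\kappa$.

{\bf Truncation.} Expand $\bar f=\sum_{\alpha,S}H_\alpha(z)\phi_{\alpha,S}(\omega_S)$. Here the $H_\alpha$ are the orthonormal Hermite polynomials, and $\phi_{\alpha,S}$ is the Efron--Stein component on $S$ of $\omega\mapsto\E_z[\bar fH_\alpha]$. That function is bounded by $1$, so $|\phi_{\alpha,S}|\le2^{|S|}$. The probability that the perturbation changes $\bar f$ equals
\[
2\sum_{\alpha,S}\big(1-\rho^{|\alpha|+|S|}\big)\norm{\phi_{\alpha,S}}_2^2 .
\]
Hence the truncation $p_0$ of $\bar f$ to $|\alpha|+|S|\le D$ satisfies $\E(\bar f-p_0)^2\le Ck\kappa\le\eps^2/16$.

{\bf Removing $\omega$.} Given $z$, the pairs $(\omega_i,\bar x_i)$ are independent, and the law of the $i$-th pair depends only on $\bar h_i$. So $\E[\phi_{\alpha,S}(\omega_S)\mid z,\bar x]=\chi_{\alpha,S}(\bar h_S,\bar x_S)$ for a function $\chi_{\alpha,S}$ bounded by $2^{|S|}$. Define
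\[
p(h,x)=\sum_{|\alpha|+|S|\le D}H_\alpha(W^{-1}h)\,\chi_{\alpha,S}(\bar h_S,x_S)\ \in V_D .
\]
Then $p(h,\bar x)=\E[p_0\mid z,\bar x]$, and Jensen's inequality gives $\E(f(\bar x)-p(h,\bar x))^2\le\eps^2/16$.

{\bf Returning from $\bar x$ to $x$.} The likelihood ratio of $\N(h,\sigma^2I)$ with respect to $\N(\bar h,\sigma^2I)$ has second moment $\exp(\norm{h-\bar h}_2^2/\sigma^2)$. This is at most $e$ when $\norm h_\infty\le J$. By Cauchy--Schwarz, that event contributes at most $\sqrt e\,\eps/4\le\eps/2$ to $\E|f(x)-p(h,x)|$.

The polynomial $p$ has at most $(2n+1)^D$ terms, each of $L^2$ norm at most $2^D$. So the complementary event contributes at most
\[
\sqrt{2n}\,e^{-n^2D^2/4}\big(1+(4n+2)^D\big)\le\eps/2 .\tag*{\qed}
\]

\section{Proof of Corollary~\ref{cor:real}}
Draw $m=O(\gamma^{-2}\log n)$ unlabeled samples, for a parameter $\gamma\in(0,1)$. In each coordinate, divide $\R$ into the observed values and the open gaps that they leave. This gives at most $q=2m+1$ ordered bins. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $0.9$ every gap has mass at most $\gamma$. The vector of bin indices of a new sample follows a $\lambda$-regular copula distribution on $[q]^n$.

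Let $x^\circ$ be obtained from $x$ by replacing each coordinate with a fixed point of its bin. As a function of the bin indices, $f(x^\circ)$ lies in $\cC(d,s)$ or $\cH(k)$. It remains to bound $\Pr[f(x)\ne f(x^\circ)]$.

A comparison with a constant can change only if the feature lies in the gap containing that constant. For circuits, the probability is therefore at most $s\gamma$.

For a halfspace, replace the coordinates one at a time. The $i$-th replacement can change the value only if $x_i$ lies in one particular gap, determined by the other coordinates of $g$. The preimage of this gap under $T_i$ is an interval of Gaussian mass at most $\gamma$, and its part inside $[-R,R]$ has length at most $\gamma/\varphi(R)$. Given the other coordinates, $g_i$ is Gaussian with variance $1/(\Sigma^{-1})_{ii}\ge\lambda$. So the value changes with probability at most $\gamma e^{R^2/2}/\sqrt\lambda+2e^{-R^2/2}$. Taking $e^{-R^2/2}=\sqrt\gamma$ and summing over coordinates and halfspaces gives $3kn\sqrt{\gamma/\lambda}$.

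Choose $\gamma$ so that the relevant bound is at most $\eps/3$, and apply Theorem~\ref{thm:main} with accuracy $\eps/3$. Repeating $O(\log(1/\delta))$ times and validating gives confidence $1-\delta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Let $m$ be a large integer. Set $r=\lceil20\sqrt m\rceil$, $L=6r$, $\Delta=m^{-3}$ and $N=m^{14r}$.

{\bf The distribution.} Let $z\sim\N(0,I_m)$. For each $v\in\mathbb Z^m$ with $\norm v_1\le r$, each $l\in\{0,\dots,L\}$ and each $i\in[N]$, create a feature
\[
x_{v,l,i}=\ind\{l\Delta\ip{v,z}+\eta_{v,l,i}>-1/2\},
\]
with independent standard Gaussians $\eta_{v,l,i}$. The latent correlation matrix is at least $(1+(L\Delta r)^2)^{-1}I\succeq0.99I$. There are at most $(2m+1)^r(L+1)N=\exp(O(\sqrt m\log m))$ features. We can thus take $m=\Theta((\log n/\log\log n)^2)$ and pad with independent bits to reach exactly $n$. For a unit vector $u\in\R^m$, define the label
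\[
y_u=\ind\{\sin(\sqrt m\ip{u,z})>0\}.
\]

{\bf From labels to polynomials.} The density of $\sqrt m\ip{u,z}$ modulo $\pi$ is bounded uniformly in $m$. So there is a constant $\kappa>0$ with $\Pr[|\sin(\sqrt m\ip{u,z})|\le3\kappa]\le0.004$. Also $\Pr[|\ip{u,z}|>3]\le0.003$. Let $P$ be the degree-$r$ Taylor polynomial of $w\mapsto\sin(\sqrt m\,w)$. Its error on $[-3,3]$ is at most $(3e/20)^{r+1}\le\kappa$. To obtain a halfspace of error at most $0.01$, it now suffices to approximate $P(\ip{u,z})$ within $o(1)$ in $L^2$ by a linear function of $x$.

Since $\norm u_1\le\sqrt m$, the monomial coefficients of $P(\ip{u,z})$ have total absolute value at most $\sum_{j\le r}m^j/j!\le3m^r$. The polarization identity
\[
z_{i_1}\cdots z_{i_j}=\frac1{2^jj!}\sum_{\xi\in\{\pm1\}^j}\xi_1\cdots\xi_j\,(\xi_1z_{i_1}+\dots+\xi_jz_{i_j})^j
\]
then writes $P(\ip{u,z})$ as a combination of powers $\ip{v,z}^j$, with $v\in\mathbb Z^m$, $\norm v_1\le r$ and $1\le j\le r$. The total absolute weight is still at most $3m^r$.

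{\bf From polynomials to features.} Write $\Phi(\frac12+w)=\sum_ja_jw^j$. For $j\ge1$ we have $|a_j|=\varphi(\frac12)|\mathrm{He}_{j-1}(\frac12)|/j!$. The Hermite polynomial $\mathrm{He}_{j-1}$ is monic with integer coefficients, so $2^{j-1}\mathrm{He}_{j-1}(\frac12)$ is an odd integer. Hence $|a_j|\ge1/(2^{j+1}j!)\ge m^{-r}$ for $1\le j\le r$. Cauchy's estimate gives $|\varphi^{(L)}|\le L!$ on $\R$, so truncating the series at degree $L$ leaves an error of at most $|w|^{L+1}$.

Let $b_{jl}$ be the coefficient of degree $j$ in the $l$-th Lagrange basis polynomial for the nodes $0,\dots,L$. Then $\sum_lb_{jl}\,l^i=\ind\{i=j\}$ for $0\le i\le L$. Also $|b_{jl}|\le(L+1)\binom Ll$, so $\sum_l|b_{jl}|\le4^L$. Consequently
\[
\Big\lVert\sum_{l=0}^L\frac{b_{jl}}{a_j\Delta^j}\,\Phi\big(\tfrac12+l\Delta\ip{v,z}\big)-\ip{v,z}^j\Big\rVert_2\le m^{4r}\,4^L\big(L\Delta r\sqrt{2L+2}\big)^{L+1}\le m^{-2r},
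\]
because $4L\Delta r\sqrt{2L+2}\le1/m$ for large $m$.

So $P(\ip{u,z})$ is within $3m^{-r}$ of a combination of the functions $\Phi(\frac12+l\Delta\ip{v,z})=\E[x_{v,l,i}\mid z]$, with total absolute weight at most $3m^{5r}4^L\le m^{6r}$. Replace each of these functions by the average of its $N$ features. This adds at most $m^{6r}/\sqrt N=m^{-r}$ to the $L^2$ error. For every $u$, some halfspace in $x$ therefore has error at most $0.01$ on the label $y_u$.

{\bf The labels are nearly orthogonal.} A random choice gives a set $U$ of $\lceil e^{m/20}\rceil$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Put $\chi_u=2y_u-1$, so that
\[
\chi_u=\frac4\pi\sum_{j\text{ odd}}\frac{\sin(j\sqrt m\ip{u,z})}j\qquad\text{in }L^2 .
\]
For distinct $u,u'\in U$ we have $\norm{ju\pm lu'}_2^2\ge(j^2+l^2)/2$. Since $\E\cos\ip{w,z}=e^{-\norm w_2^2/2}$,
\[
|\E\chi_u\chi_{u'}|\le C\sum_{j,l\ge1}e^{-m(j^2+l^2)/4}\le Ce^{-m/2}.
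\]
The Gram matrix of the $\chi_u$ thus has operator norm at most $2$. Hence every $\phi:\{0,1\}^n\to[-1,1]$ satisfies
\begin{equation}\label{eq:bessel}
\sum_{u\in U}\big(\E[\phi(x)\chi_u]\big)^2\le2 .
\end{equation}

{\bf The query bound.} We finish with the argument of~\cite{BFJ94}. Write a query as $\phi_0(x)+(2y-1)\phi_1(x)$ with $|\phi_1|\le1$. The oracle answers $\E\phi_0(x)$ whenever this is within the tolerance, and answers exactly otherwise.

Fix the algorithm's randomness, and consider the run in which every answer is $\E\phi_0(x)$. By~\eqref{eq:bessel}, this is the actual run for all but $2K/\tau^2$ choices of $u\in U$. Its output has error at most $0.49$ only if its $\pm1$ version has correlation at least $0.02$ with $\chi_u$. By~\eqref{eq:bessel} again, this holds for at most $5000$ choices of $u$. Averaging over $u$ and over the algorithm's randomness gives
\[
\frac23\le\frac{2K/\tau^2+5000}{|U|}.
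\]
Therefore $K/\tau^2\ge e^{cm}\ge n^{c'\log n/(\log\log n)^2}$. \qed

\end{document}
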